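# Distribution-Free Sample-Based Testing of k-Modality: A Short Proof without the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence is $k$-modal if it changes direction at most $k$ times. Ron and Rosin showed that $k$-modality of a sequence of length $n$ can be tested with one-sided error using $O(\sqrt{(k+1)n}\,\log(k+2)/\epsilon)$ samples from an unknown distribution. We give a short, self-contained proof that also removes the logarithm: $\lceil 28\sqrt{(k+1)n}/\epsilon\rceil$ samples suffice for all $n$, $k$ and $\epsilon$. For $n\ge16$, $\epsilon<1/4$ and $k\le n/4-1$, this matches their lower bound for one-sided error up to a constant factor. The proof rests on one inequality, obtained by induction at the first descent of the sequence. The same inequality gives their upper bound for the uniform distribution.

**Keywords and phrases** Property testing, random samples, distribution-free testing, $k$-modality

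## 1 Introduction

Monotonicity is among the basic properties studied in property testing, and $k$-modality relaxes it by allowing $k$ changes of direction. Formally, $\sigma=\sigma_1,\dots,\sigma_n$ is *$k$-modal* if there are indices $1=a_0\le a_1\le\dots\le a_{k+1}=n$ such that every *piece* $\sigma_{a_j},\dots,\sigma_{a_{j+1}}$ is non-decreasing or non-increasing. (For $n\ge k+2$, requiring distinct indices gives the same notion.) The empty sequence also counts as $k$-modal. Only the relative order of the entries matters, so we take them to be real.

Let $p$ be a distribution on $[n]=\{1,\dots,n\}$. The sequence $\sigma$ is *$\epsilon$-far* from $k$-modality if every $k$-modal sequence of length $n$ differs from it on a set of $p$-weight greater than $\epsilon$. A *distribution-free sample-based tester* knows $n$, $k$ and $\epsilon$, but not $p$. It sees pairs $(i,\sigma_i)$ whose indices are drawn independently from $p$. A tester with *one-sided error* must always accept a $k$-modal sequence, and must reject an $\epsilon$-far sequence with probability at least $2/3$.

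The natural tester sorts the sample by index and accepts exactly when the resulting subsequence is $k$-modal. How many samples does it need? The main theorem of Ron and Rosin [11, Theorem 1.1] gives the upper bound $O(\sqrt{(k+1)n}\,\log(k+2)/\epsilon)$.

### 1.1 Our results

We prove their theorem in a stronger form.

▶ **Theorem 1.1.** *For all $n\ge1$, $k\ge0$ and $\epsilon>0$, there is a distribution-free sample-based tester for $k$-modality that has one-sided error and uses $\lceil 28\sqrt{(k+1)n}/\epsilon\rceil$ samples.*

The upper bound of [11, Theorem 1.3] follows from the same argument.

▶ **Theorem 1.2.** *For all $n\ge1$, $k\ge0$ and $\epsilon>0$, when $p$ is uniform, $\lceil 14\sqrt{(k+1)n/\epsilon}\,\rceil$ samples suffice to test $k$-modality with one-sided error.*

Suppose that $n\ge16$ and $\epsilon<1/4$. By the lower bounds of [11], Theorem 1.1 is optimal up to a constant factor when $k\le n/4-1$, and so is Theorem 1.2 when $\max\{k,1\}\le\epsilon n$.

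### 1.2 Techniques

**The earlier proofs.** The distribution-free proof in [11] cuts the sequence into $k+2$ overlapping intervals, each far from monotone in a prescribed direction. It finds a violating pair in each interval using a minimum-weight vertex cover, two rounds of sampling, flattening and a collision estimate. Amplification and a union bound over the intervals then cost a logarithmic factor. The uniform case has a separate proof, which analyzes an adaptive scan of the sequence through a sum of geometric random variables.

**One inequality.** Keep each entry of a sequence independently with probability $\rho$, and consider the property of consisting of $t$ alternating monotone blocks. We show that

$$(\text{deletions needed to obtain the property})\cdot\Pr[\text{the kept entries have the property}]\ \le\ 2t(\rho^{-2}-1).$$

The proof looks only at the first two adjacent entries that are out of order. If both are kept, they use up one block. Otherwise, we delete both at a cost of two. The bound is chosen so that these two effects cancel in an induction on the length.

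**Arbitrary distributions.** Repeating an entry does not affect $k$-modality. We may therefore replace each entry by copies of equal weight, and apply the inequality to the resulting sequence. The proof needs no interval decomposition, vertex cover, collision estimate, adaptive process or Chernoff bound.

### 1.3 Related results

The closest work is [11], and several ingredients come from it: treating the two initial directions separately, passing to deletion distance, and Poissonization. The first inequality in (1) below is essentially a special case of its Claim 4.1. Unrolling our induction gives a scan related to the one in its Lemma 5.6. The product inequality is what replaces the construction and analysis of that scan. Discarding both entries of an adjacent descent is an old device in adaptive sorting [5, 10].

Ron and Rosin [12, Section 4] used repetition of entries to reduce to the uniform distribution for subsequence-freeness; see also [4], and the related splitting of domain elements in [6]. Applying this reduction to the uniform bound of [11] would also remove the logarithm, although we have not seen this noted. Our proof does not rely on that bound, or on any other result of these papers.

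Sample-based monotonicity testing is treated in [8] for the uniform distribution, and in [9] for arbitrary distributions (with the dependence on $\epsilon$ corrected in [11]). The birthday lemmas of Chen, Fei and Patel [3], revisited by Fei [7], offer another way to find a violating pair in a single interval. Substituting them into [11] leaves the interval decomposition and the union bound in place. For the related property of $k$-monotonicity, see [1, 2].

### 1.4 Organization

Sections 2 and 3 set up notation and elementary facts. Theorem 1.1 is proved in Section 4, and Theorem 1.2 in Section 5. Appendix A recalls the lower bounds, which play no part in either proof.

## 2 Preliminaries: sequences and sampling

Concatenation is written as juxtaposition, and $-\tau$ is the entrywise negation of $\tau$. For $K\subseteq[n]$, the subsequence of $\sigma$ indexed by $K$ is $\sigma_{|K}$.

We use the standard Poissonization fact. Suppose that a draw has outcome $j$ with probability $\pi_j$, and that the number of independent draws is Poisson with mean $\mu$. Then the counts of the outcomes are independent Poisson variables with means $\mu\pi_j$. Indeed, counts $(r_j)$ with sum $r$ have probability

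$$e^{-\mu}\frac{\mu^r}{r!}\cdot r!\prod_j\frac{\pi_j^{r_j}}{r_j!}=\prod_j e^{-\mu\pi_j}\frac{(\mu\pi_j)^{r_j}}{r_j!}.$$

## 3 Definitions and observations for k-modality

▶ **Definition 3.1.** For $t\ge1$, let $\mathcal A_t$ consist of the concatenations of $t$ possibly empty *blocks*, where odd-numbered blocks are non-decreasing and even-numbered blocks are non-increasing. Let $d_t(\tau)$ be the least number of entries whose deletion puts $\tau$ in $\mathcal A_t$.

▶ **Observation 3.2.** *A sequence $\tau$ is $k$-modal if and only if $\tau\in\mathcal A_{k+1}$ or $-\tau\in\mathcal A_{k+1}$.*

**Proof.** Given monotone pieces, merge neighbors that have the same direction. Then give each shared endpoint to the piece on its left, and append empty blocks as needed.

Conversely, suppose that alternating blocks are given. If $i$ lies in block $j$, label the step from $i$ to $i+1$ by $j$ when it agrees with the direction of that block, and by $j+1$ otherwise. The latter happens only if $i+1$ lies in a later block. The labels are therefore non-decreasing and at most $k+1$, and the steps with any one label form a monotone piece. ◀

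The class $\mathcal A_t$ is clearly closed under deleting entries and under repeating entries in place. By Observation 3.2, so is $k$-modality.

▶ **Observation 3.3.** *If $\sigma_{|K}$ is $k$-modal, then some $k$-modal sequence of length $n$ agrees with $\sigma$ on $K$. Hence, if $\sigma$ is also $\epsilon$-far from $k$-modality, then $\sum_{i\notin K}p(i)>\epsilon$.*

**Proof.** Fill each gap by repeating an adjacent entry of $\sigma_{|K}$. If $K$ is empty, take a constant sequence. ◀

## 4 The upper bound for distribution-free testing

### 4.1 The main inequality

Fix $\rho\in(0,1]$. Keep each entry of $\tau$ independently with probability $\rho$, and let $P_t(\tau)$ be the probability that the kept subsequence belongs to $\mathcal A_t$.

▶ **Lemma 4.1.** *For every finite sequence $\tau$ and every $t\ge1$,*

$$d_t(\tau)\,P_t(\tau)\le 2t(\rho^{-2}-1).$$

**Proof.** Put $q=\rho^2$ and $c=2(1-q)/q$. We prove $d_t(\tau)P_t(\tau)\le ct$ by induction on the length of $\tau$, for all $t$ at once.

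If $\tau$ is empty or non-decreasing, then $d_t(\tau)=0$. Otherwise, write $\tau=\alpha\,x\,y\,\beta$, where $x>y$ are single entries and $\alpha x$ is non-decreasing. Consider the two shorter sequences

$$\tau'=-(y\beta),\qquad \tau''=\alpha\beta .$$

We may use $\alpha x$ as the first block, or we may delete $x$ and $y$. Thus

$$d_t(\tau)\le d_{t-1}(\tau')\ \ \text{(for } t\ge2),\qquad d_t(\tau)\le d_t(\tau'')+2. \tag{1}$$

To bound $P_t(\tau)$, condition on whether $x$ and $y$ are both kept, which has probability $q$.

- *Both are kept.* The first block of the kept subsequence cannot reach $y$, since $x>y$. For $t=1$, this rules out membership in $\mathcal A_t$. For $t\ge2$, membership requires the kept part of $\tau'$ to lie in $\mathcal A_{t-1}$. This has conditional probability at most $P_{t-1}(\tau')$, because forcing $y$ to be kept cannot make membership in a deletion-closed class more likely.
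- *They are not both kept.* Membership in $\mathcal A_t$ requires the kept part of $\tau''$ to lie in $\mathcal A_t$. This event is independent of the choices for $x$ and $y$, and has probability $P_t(\tau'')$.

Therefore

$$P_t(\tau)\le q\,P_{t-1}(\tau')+(1-q)\,P_t(\tau''), \tag{2}$$

where the first summand is absent for $t=1$. Multiply (2) by $d_t(\tau)$. Using (1), the induction hypothesis and $P_t(\tau'')\le1$, we get

$$d_t(\tau)P_t(\tau)\le q\,c(t-1)+(1-q)(ct+2)=ct-qc+2(1-q)=ct. \qquad ◀$$

### 4.2 Samples of fixed size

▶ **Lemma 4.2.** *Suppose that at least $D>0$ deletions are needed to make $\tau$ $k$-modal. Make $s\ge1$ independent draws, where each draw selects at most one position of $\tau$, and selects any given position with probability $\delta>0$. Then the subsequence at the selected positions is $k$-modal with probability at most*

$$\frac{64(k+1)}{s^2\delta^2D}.$$

**Proof.** Let $f(r)$ be this probability for $r$ draws, and let $N$ be Poisson with mean $s/2$. The function $f$ is non-increasing, and $\Pr[N\le s]\ge1/2$ by Markov's inequality. Hence $f(s)\le2\,\mathbb E f(N)$.

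With $N$ draws, the positions are selected independently, each with probability $\rho=1-e^{-\lambda}$, where $\lambda=s\delta/2$. Since $e^{\lambda/2}-e^{-\lambda/2}\ge\lambda$,

$$\rho^{-2}-1=\frac{2-e^{-\lambda}}{(e^{\lambda/2}-e^{-\lambda/2})^2}\le\frac2{\lambda^2}.$$

By Observation 3.2, both $d_{k+1}(\tau)$ and $d_{k+1}(-\tau)$ are at least $D$. The same observation and Lemma 4.1 give

$$f(s)\le2\bigl(P_{k+1}(\tau)+P_{k+1}(-\tau)\bigr)\le\frac{16(k+1)}{\lambda^2D}=\frac{64(k+1)}{s^2\delta^2D}. \qquad ◀$$

### 4.3 Completing the proof

**Proof of Theorem 1.1.** Let $Q$ be the set of indices seen in $s$ draws from $p$. The tester accepts if and only if $\sigma_{|Q}$ is $k$-modal. By closure under deletion, it always accepts a $k$-modal sequence.

Suppose that $\sigma$ is $\epsilon$-far from $k$-modality, and put $\delta=\epsilon/(2n)$. For the analysis only, form $\tau$ by replacing each $\sigma_i$ with $m_i=\lfloor p(i)/\delta\rfloor$ consecutive copies.

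Assume that deleting $d$ entries makes $\tau$ $k$-modal, and let $K$ be the set of indices that retain a copy. Then $\sigma_{|K}$ is $k$-modal, so Observation 3.3 gives

$$2n\delta=\epsilon<\sum_{i\notin K}p(i)\le\sum_{i\notin K}(m_i+1)\delta\le(d+n)\delta .$$

Thus $d>n$.

Whenever the tester draws $i$, select a uniformly random copy of $\sigma_i$ with probability $m_i\delta/p(i)\le1$, and select nothing otherwise. Each draw then selects any given position of $\tau$ with probability exactly $\delta$. The selected subsequence arises from $\sigma_{|Q}$ by deletions and repetitions, so it is $k$-modal whenever the tester accepts. Lemma 4.2, with $D=n$, gives

$$\Pr[\text{accept}]\le\frac{64(k+1)}{s^2\delta^2n}=\frac{256(k+1)n}{s^2\epsilon^2}.$$

For $s\ge28\sqrt{(k+1)n}/\epsilon$, this is at most $256/784<1/3$. ◀

## 5 The upper bound for the uniform distribution

**Proof of Theorem 1.2.** Use the same tester. If $\sigma$ is $\epsilon$-far from $k$-modality, then by Observation 3.3 more than $\epsilon n$ deletions are needed to make it $k$-modal. Apply Lemma 4.2 with $\tau=\sigma$, $\delta=1/n$ and $D=\epsilon n$. For $s\ge14\sqrt{(k+1)n/\epsilon}$, the acceptance probability is at most $64(k+1)n/(\epsilon s^2)\le64/196<1/3$. ◀

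## A The lower bounds

The construction and argument in this appendix are those of Ron and Rosin [11, Appendix C], with minor changes of parameters.

▶ **Proposition A.1.** *Let $n\ge16$ and $0<\epsilon<1/4$. Sample-based testing of $k$-modality with one-sided error requires*

- *$\Omega(\sqrt{(k+1)n}/\epsilon)$ samples in the distribution-free model, if $k\le n/4-1$;*
- *$\Omega(\sqrt{(k+1)n/\epsilon})$ samples under the uniform distribution, if $\max\{k,1\}\le\epsilon n$.*

**Proof.** Obtain $\sigma$ from $1,2,\dots,n$ by swapping the entries within each of the pairs $(1,2),\dots,(2m-1,2m)$. Give each of the first $2m$ indices weight $\delta$, and put $h=\lfloor k/2\rfloor+1$.

If a subsequence contains exactly $j$ complete pairs, its least number of monotone pieces is between $2j-1$ and $2j+1$. It is therefore $k$-modal if $j<h$, and is not $k$-modal if $j>h$. In particular, $\sigma$ is $\epsilon$-far from $k$-modality whenever $(m-h)\delta>\epsilon$.

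By Observation 3.3, a tester with one-sided error must accept every $k$-modal sample. It can thus reject only after seeing at least $h$ complete pairs. The expected number of complete pairs in $s$ draws is at most $ms^2\delta^2$. By Markov's inequality, rejection with probability $2/3$ requires $ms^2\delta^2\ge2h/3$, and hence

$$s\ge\frac1\delta\sqrt{\frac{k+1}{3m}}. \tag{3}$$

In the distribution-free case, take $m=\lfloor(n-1)/2\rfloor$ and $\delta=2\epsilon/m$, and put the remaining weight $1-4\epsilon$ on index $n$. Since $2h\le n/4+1<m$, we have $(m-h)\delta>\epsilon$, and (3) gives the first bound.

In the uniform case, take $\delta=1/n$ and $m=\lfloor\epsilon n\rfloor+h+1$. Then $(m-h)\delta>\epsilon$ and $2m\le3\epsilon n+4\le\min\{n,7\epsilon n\}$, so (3) gives the second bound. ◀
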